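# TRACKING WITH AN UNKNOWN, TIME-VARYING DRIFT COVARIANCE: A PRICE OF $p+2+o(1)$ FOR SLOW DRIFT IN DIMENSION $p$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We track the output of a known linear system with $p$ states, observed in white Gaussian noise of known variance. The covariance matrices of the state increments are unknown and may change arbitrarily at every step. We construct a single filter, a mixture of least squares filters with scalar forgetting, and bound its cumulative mean square error at every horizon. We then compare it with the Kalman filter that knows all the covariances, in two cases: regressions with bounded, persistently exciting regressors, and observable time-invariant systems with all eigenvalues on the unit circle. In both cases no filter has a worst-case error ratio below $p+2$. In the limit of slow drift, ours has ratio at most $p+2+O(pe^{-p/12})$. The bounds are close only for large $p$, and no efficient implementation of the mixture is given.

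## 1. INTRODUCTION

The Kalman filter follows a drifting parameter optimally, provided that it is told the covariance of the drift. How to do without this information is an old question; see [12] and [10] for surveys and [5] for adaptive gains. Le Calvez, Delyon and Juditsky [1] treated a random walk with an unknown constant covariance $\gamma^2I$, using a window selection rule of Lepski's type [9]. They proposed it as a substitute for the Kalman filter and suggested applying it to regression. We ask how close any such substitute can come to the Kalman filter when the size, direction and timing of the drift are all unknown.

The model is

$$\theta_t=A_t\theta_{t-1}+w_t,\tag{1}$$

$$y_t=\mu_t+e_t,\qquad \mu_t=H_t\theta_t,\tag{2}$$

with $\theta_t\in\mathbb R^p$ and $y_t\in\mathbb R^d$. The invertible matrices $A_t$, the matrices $H_t$ and the covariance $P_0\succ0$ of $\theta_0$ are known and deterministic. The $e_t$ are independent $\mathcal N(0,I)$. The covariances $Q_t\succeq0$ of the $w_t$ are unknown, and no relation between them is assumed. The walk of [1] is the case $A_t=H_t=I$, and regression is the case $A_t=I$, $H_t=\varphi_t^T$.

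A filter computes $\hat\mu_t$ from $y_1,\dots,y_t$. We compare its error

$$\mathcal E_n=\sum_{t=1}^nE|\hat\mu_t-\mu_t|^2$$

with the error $R_n$ of the Kalman filter that knows $(Q_t)$.

Theorem 1 bounds $\mathcal E_n$ for one explicit filter and every system (1)-(2), in terms of the Riccati equation of that Kalman filter. Theorem 2 concerns the two cases named in the abstract. It shows that the best $\rho$ in a uniform bound $\mathcal E_n\le\rho R_n+\text{const}$ is at least $p+2$. As the drift becomes slow, this best $\rho$ is at most

$$p+2+2(p+1)e^{-(p-46)/12}\quad\text{if }p\ge102,$$

and at most $106$ if $p\le101$. Thus, for large $p$, the price depends on the system essentially only through its dimension. It is attained without any attempt to learn the direction of the drift.

We know of no published bound on this ratio for arbitrary sequences $(Q_t)$. The regret bounds of [15] and [20] allow unknown dynamics but require constant covariances. A given finite family of Kalman filters is aggregated in [2], and a variational method for tracking variances is proposed in [17]. The bounds of [4] and [8] are expressed through the total variation of the trajectory, not through the Kalman error.

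Several ingredients are classical. Variable forgetting goes back to [7], and Bayesian banks of filters to [11] and [3]. The passage from relative entropy to filtering error comes from [6], [16] and [18]; see also [14]. The count "$p$ for the parameter, $2$ for the date" is that of Merhav [13] for coding piecewise stationary sources, and mixtures over dates were used by Willems [19]. What is new is that the same count governs arbitrary drift covariances, whether or not the drift consists of isolated jumps. The main step is Lemma 2: by underestimating the drift, we save enough to pay for all lower-order costs.

## 2. BIAS VS NOISE UNDER FORGETTING

Replacing $\theta_t$ by $(A_t\cdots A_1)^{-1}\theta_t$ turns the state into a random walk and leaves $\mu_t$ and $y_t$ unchanged. In the constructions and proofs of Sections 2 to 4 we therefore take $A_t=I$. We write

$$\|a\|_J^2=a^TJa,\qquad G(s,t)=\sum_{s\le u<t}H_u^TH_u,\qquad h^{u,a}=(H_ta\,1_{t\ge u})_{t\le n}.$$

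The vector $h^{u,a}$ is the response to a jump $a$ at time $u$.

Given numbers $\phi_t\ge0$, set $J_0=P_0^{-1}$ and

$$J_t^-=e^{-\phi_t}J_{t-1},\qquad J_t=J_t^-+H_t^TH_t.\tag{3}$$

These are the information matrices of recursive least squares with forgetting factors $e^{-\phi_t}$. That algorithm is the Kalman filter of a fictitious Gaussian model, with drift covariances $(e^{\phi_t}-1)J_{t-1}^{-1}$.

Let $\Sigma\succeq I$ be the covariance of $(y_1,\dots,y_n)$ in the fictitious model, and put $\|h\|_*^2=h^T\Sigma^{-1}h$. For a fixed signal $\mu$,

$$2\,\mathrm{KL}\big(\mathcal N(\mu,I)\,\|\,\mathcal N(0,\Sigma)\big)\le\log\det\Sigma+\|\mu\|_*^2.\tag{4}$$

We call the two terms the noise and the bias. Factoring $\det\Sigma$ over the innovations gives, for the noise,

$$\sigma^2:=\log\det\Sigma=\sum_{t\le n}\log\frac{\det J_t}{\det J_t^-}=p\sum_{t\le n}\phi_t+\log\det(J_nP_0).\tag{5}$$

For the bias $b^2:=E\|\mu\|_*^2$ we shall use

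$$\|h\|_*^2\le|h|^2,\qquad\|h^{u,a}\|_*^2\le\|a\|^2_{J_u^-}.\tag{6}$$

The first inequality follows from $\Sigma\succeq I$. For the second, let $\mathbf H$ stack $H_u,\dots,H_n$. The block of $\Sigma^{-1}$ indexed by the times $t\ge u$ is the inverse of the covariance of $y_{\ge u}$ given $y_{<u}$. This covariance dominates $I+\mathbf H(J_u^-)^{-1}\mathbf H^T$, and

$$\mathbf H^T\big(I+\mathbf H(J_u^-)^{-1}\mathbf H^T\big)^{-1}\mathbf H\preceq J_u^-.$$

So forgetting reduces the bias, and each unit of forgetting adds $p$ to the noise.

## 3. THE ALGORITHM

We begin with the heuristic. Suppose that a jump multiplies the uncertainty in one direction by $e^f$. The Kalman filter pays about $f$ to recover. A filter that does not know the direction forgets in all directions and pays $pf$. It must also date the jump to relative precision $e^{-f}$. This takes $f$ nats, and each nat costs $2$ in squared error.

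Fix $\eta\in(0,1/100]$. A *schedule* is a finite, possibly empty, list

$$S=((f_1,N_1),\dots,(f_K,N_K)),\qquad f_i\in\{\eta,2\eta,\dots\},\quad N_i\in\{0,1,\dots\}.$$

Put $\varepsilon_i=\eta e^{-f_i}/2$. The schedule defines $(\phi_t)$ as follows. Start from $\phi\equiv0$ and $r_0=1$. Once the first $i-1$ entries have been placed, use the resulting matrices (3) to form the nondecreasing clock

$$c_i(t)=\log\det J_t^--\log\det J_{r_{i-1}}^-,\qquad t\ge r_{i-1}.$$

Let $r_i$ be the first $t\ge r_{i-1}$ with $c_i(t)\ge N_i\varepsilon_i$, and add $f_i$ to $\phi_{r_i}$. If there is no such $t$, ignore the remaining entries.

We give the schedules the probabilities

$$\pi(S)=2^{-K-1}\prod_{i=1}^K(e^{\eta^2}-1)e^{-\eta f_i}\,(1-e^{-\eta\varepsilon_i})e^{-\eta\varepsilon_iN_i}.$$

They sum to one, since each factor is a geometric law. The inequalities $e^x-1\ge x$ and $1-e^{-x}\ge x/2$ on $[0,1]$ give

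$$\log\frac1{\pi(S)}\le(1+\eta)\sum_if_i+\eta\sum_i\varepsilon_iN_i+K\Big(\log8+4\log\frac1\eta\Big)+\log2.\tag{7}$$

Now mix the fictitious models with the weights $\pi$. Let $\nu_t$ be the law of $\mu_t$ given $y_{<t}$ in this mixture. It is a mixture of Gaussian laws, one for each least squares filter. For $0<\tau\le1$ and $v\in\mathbb R^d$, set

$$\Psi_t(\tau,v)=\int e^{\langle v,a\rangle-\tau|a|^2/2}\,\nu_t(da),\qquad m_t=\nabla_v\log\Psi_t.$$

The output of the algorithm is

$$\hat\mu_t=\int_0^1E_\beta\,m_t(\tau,\tau y_t+\beta_\tau)\,d\tau,\tag{8}$$

where $E_\beta$ averages over an independent standard Brownian bridge $\beta$. The filter is causal. It uses neither the horizon nor any information about $(Q_t)$.

## 4. A BOUND FOR THE MEAN SQUARE ERROR

We assume the following.

- The vectors $\theta_0,w_1,w_2,\dots$ are centered and uncorrelated, with covariances $P_0,Q_1,Q_2,\dots$. They need not be Gaussian.
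- The $e_t$ are independent $\mathcal N(0,I)$ and are independent of these vectors.

Let $P_t^-$ and $P_t$ be the error covariances of the Kalman filter that knows $(Q_t)$, before and after observing $y_t$. Define

$$\Lambda_n=\sum_{t\le n}\log\det(I+H_tP_t^-H_t^T),\qquad\Gamma_n=\log\frac{\det P_n}{\det P_0}-2\sum_{t\le n}\log|\det A_t|.$$

Both are unchanged by the reduction to $A_t=I$, and $\Lambda_n=\log\det\operatorname{Cov}(y_1,\dots,y_n)$. An eigenvalue $x$ of $H_tP_t^-H_t^T$ contributes $\log(1+x)$ to $\Lambda_n$ and $x/(1+x)$ to $R_n$. Hence

$$R_n\le\Lambda_n\le\sum_{t\le n}\big(1+\|H_tP_t^-H_t^T\|\big)\operatorname{tr}(H_tP_tH_t^T).\tag{9}$$

**Theorem 1**

*Under these assumptions, for every system (1)-(2), every sequence $(Q_t)$ and every $n$, the filter (8) satisfies*

$$\mathcal E_n\le\rho\,\big(\Lambda_n+\max(\Gamma_n,0)\big)+p+11,$$

*where*

$$\rho=\max\Big\{p+2+2(p+1)\eta,\ \ 48+12\log\frac1\eta\Big\}.$$

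*Remark:* For $p\ge102$, the choice $\eta=e^{-(p-46)/12}$ gives $\rho=p+2+2(p+1)e^{-(p-46)/12}$. For $p\le101$, the choice $\eta=1/100$ gives $\rho\le106$. We denote these values of $\rho$ by $\rho_p$.

**Proof:**

We first reduce the problem to finding one good schedule.

**Lemma 1** *For every schedule $S$, we have $\mathcal E_n\le\sigma^2+b^2+2\log(1/\pi(S))$.*

Condition on the signal and on $y_{<t}$. The process $Y_\tau=\tau y_t+\beta_\tau$ equals $\tau\mu_t+W_\tau$, with $W$ a standard Brownian motion. The log-likelihood ratio of $Y_\tau$ under $\mu_t$ against the mixture $\nu_t$ is

$$\ell_\tau=\langle Y_\tau,\mu_t\rangle-\tau|\mu_t|^2/2-\log\Psi_t(\tau,Y_\tau).$$

In particular $E\ell_\tau\ge0$. Since $\partial_\tau\Psi_t+\frac12\Delta\Psi_t=0$, Itô's formula gives

$$d\ell_\tau=\langle\mu_t-m_t,dW_\tau\rangle+\tfrac12|\mu_t-m_t|^2d\tau.$$

On any interval $[\tau_0,1]$ with $\tau_0>0$, the posterior mean $m_t$ grows at most linearly in $v$. Indeed, Jensen's inequality bounds the posterior mean of $\tau|a-v/\tau|^2/2$ by $-\log\int e^{-\tau|a-v/\tau|^2/2}\nu_t(da)=O(1+|v|^2)$. So the stochastic integral over $[\tau_0,1]$ is centered. Letting $\tau_0\to0$ and applying Jensen's inequality to (8),

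$$E|\hat\mu_t-\mu_t|^2\le\int_0^1E|m_t-\mu_t|^2d\tau\le2E\ell_1=2\,\mathrm{KL}\big(\mathcal N(\mu_t,I)\,\|\,\nu_t*\mathcal N(0,I)\big).$$

By the chain rule, these divergences, averaged and summed over $t$, give the divergence of $\mathcal N(\mu,I)$ from the mixture law of $(y_1,\dots,y_n)$. The mixture density is at least $\pi(S)$ times the density of $\mathcal N(0,\Sigma)$. Apply (4) and average over $\mu$. ∎

To choose $S$, we introduce the *reference model*: the Gaussian model with drift covariances $Q_t/3$. Its Kalman quantities are written $\bar P_t^-$, $\bar P_t$, $\bar\Lambda$, $\bar\Gamma$. The Riccati equation is monotone, so $\bar\Gamma\le\Gamma_n$. We use the conventions $H_0=0$, $\bar P_0^-=P_0$, $w_{n+1}=0$ and $\bar P_{n+1}^-=\bar P_n$.

Let $0\le s<t\le n+1$, and let $\mathbf H$ stack $H_s,\dots,H_{t-1}$. In the reference model, the covariance of $(y_s,\dots,y_{t-1})$ given $y_{<s}$ is $V+B$. Here $V=I+\mathbf H\bar P_s^-\mathbf H^T$, and $B$ is the contribution of the increments $w_u$, $s<u<t$. Put

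$$X(s,t)=V^{-1/2}BV^{-1/2},\qquad J^\circ(s,t)=(\bar P_s^-)^{-1}+G(s,t).$$

We cut time whenever the new drift becomes visible. Let $t_0=0$, and let $t_i$ be the first $t\in(t_{i-1},n]$ with $\operatorname{tr}X(t_{i-1},t+1)>1$. Let $K$ be the number of such cuts, and put $t_{K+1}=n+1$. Since $X(s,s+1)=0$, we have

$$\operatorname{tr}X(t_{i-1},t_i)\le1,\qquad 1\le i\le K+1.\tag{10}$$

**Lemma 2** *We have $\bar\Lambda\le\Lambda_n-K\log2$.*

Let $\Lambda^{(i)}$ be the value of $\log\det\operatorname{Cov}(y_1,\dots,y_n)$ in the Gaussian model with covariances $Q_u/3$ for $u\le t_i$ and $Q_u$ for $u>t_i$. Then $\Lambda^{(0)}=\Lambda_n$ and $\Lambda^{(K)}\ge\bar\Lambda$.

Passing from model $i$ to model $i-1$ adds an independent Gaussian vector to $y$. The difference $\Lambda^{(i-1)}-\Lambda^{(i)}$ is twice the mutual information between that vector and $y$. It can only decrease if we discard the observations after $t_i$. Take $V$ and $B$ for the pair $(t_{i-1},t_i+1)$, and let $x_j$ be the eigenvalues of $X(t_{i-1},t_i+1)$. Then

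$$\Lambda^{(i-1)}-\Lambda^{(i)}\ge\log\frac{\det(V+3B)}{\det(V+B)}=\sum_jg(x_j),\qquad g(x)=\log\frac{1+3x}{1+x}.$$

The function $g$ is increasing and concave with $g(0)=0$, so it is subadditive. As $\sum_jx_j>1$, the right side is at least $g(1)=\log2$. Sum over $i$. ∎

For $1\le i\le K+1$, consider the logarithms of the eigenvalues of $J^\circ(t_{i-1},t_i)\bar P^-_{t_i}$. Let $\delta_i$ be the largest of them and $D_i$ their sum.

**Lemma 3** *These logarithms are nonnegative, and*

$$\sum_{i=1}^{K+1}D_i\le\bar\Lambda+\bar\Gamma.\tag{11}$$

*Moreover, let $(s,t)=(t_{i-1},t_i)$ and $z_u=J^\circ(s,t)^{-1}G(u,t)w_u$ for $s<u\le t$. Then, under the true covariances,*

$$\sum_{s<u\le t}E\Big(\|z_u\|^2_{J^\circ(s,u)}+\|w_u-z_u\|^2_{G(u,t)}\Big)\le3,\tag{12}$$

$$\sum_{s<u\le t}E\|w_u-z_u\|^2_{(\bar P_t^-)^{-1}}\le6(1+D_i-\delta_i).\tag{13}$$

For (11), write

$$D_i=\log\det V+\log\det\bar P_t^--\log\det\bar P_s^-.$$

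The first term is at most $\log\det(V+B)$, which is the part of $\bar\Lambda$ coming from the times in $[s,t)$. The other terms telescope to $\bar\Gamma$.

For (12), let $h_u$ be the response to $w_u$ on $[s,t)$. Then

$$h_u^TV^{-1}h_u=\min_z\big\{\|z\|^2_{(\bar P_s^-)^{-1}}+|h_u-\mathbf Hz|^2\big\}=\min_z\big\{\|z\|^2_{J^\circ(s,u)}+\|w_u-z\|^2_{G(u,t)}\big\},$$

and the minimum is attained at $z_u$. The left side of (12) therefore equals $3\operatorname{tr}X(s,t)$, and (10) applies.

For (13), work in the reference model and put $\zeta=\sum_{s<u\le t}(w_u-z_u)$. Given $y_{<t}$ and the increments $w_u$, $s<u\le t$, the state $\theta_t$ has covariance $J^\circ(s,t)^{-1}$. Its mean is $\zeta$ plus a function of $y_{<t}$. Thus

$$\bar P_t^-=J^\circ(s,t)^{-1}+\operatorname{Cov}(\zeta\mid y_{<t}).$$

This proves that the logarithms are nonnegative.

Next, write these increments as a linear image of a standard Gaussian vector. Given $y_{<t}$, that vector has covariance $(I+U^TU)^{-1}$, where $UU^T=X(s,t)$. By (10) this is at least $I/2$, so $\operatorname{Cov}(\zeta\mid y_{<t})\succeq\frac12\operatorname{Cov}\zeta$. The true covariances are three times the reference ones. Hence the left side of (13) is at most

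$$6\operatorname{tr}\big(I-(J^\circ(s,t)\bar P_t^-)^{-1}\big).$$

Each logarithm $x$ contributes $1-e^{-x}$ to this trace. Bound this by $1$ for the largest logarithm and by $x$ for the others. ∎

**Lemma 4** *There is a schedule with $K$ entries, all placed at times at most $n$, such that*

$$f_i\le\delta_i+2\eta,\qquad\sum_i\varepsilon_iN_i\le\sigma^2,\qquad J^-_{t_i}\preceq(\bar P^-_{t_i})^{-1}\quad(1\le i\le K).$$

With $J_0^-=J_0$, the last property also holds for $i=0$. Whenever it holds for $i-1$, recursion (3) gives

$$J_u^-\preceq J^\circ(t_{i-1},u)\qquad(t_{i-1}<u\le n).\tag{14}$$

Further entries can only decrease the matrices $J_u^-$, so they preserve these inequalities.

Suppose that $i-1$ entries have been placed, with $r_{i-1}\le t_i$, and let $J_t^-$ be the resulting matrices. Take

$$f_i=\eta\lceil\delta_i/\eta\rceil+\eta,\qquad N_i=\lfloor c_i(t_i)/\varepsilon_i\rfloor.$$

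Then $r_i\le t_i$ and $c_i(t_i)-c_i(r_i)<\varepsilon_i$. All eigenvalues of $(J^-_{r_i})^{-1}J^-_{t_i}$ are at least $1$, and their product is less than $e^{\varepsilon_i}$. Therefore

$$G(r_i,t_i)=J^-_{t_i}-J^-_{r_i}\preceq2\varepsilon_iJ^-_{r_i}=\eta e^{-f_i}J^-_{r_i}.$$

After entry $i$ is placed, the matrix at time $t_i$ becomes

$$e^{-f_i}J^-_{r_i}+G(r_i,t_i)\preceq e^{\eta-f_i}J^-_{t_i}\preceq e^{-\delta_i}J^\circ(t_{i-1},t_i)\preceq(\bar P^-_{t_i})^{-1}.$$

This completes the induction. Finally, $\varepsilon_iN_i\le c_i(r_i)$, and $c_i(r_i)$ is the part of the first sum in (5) coming from the times in $[r_{i-1},r_i)$. These intervals are disjoint. ∎

We now evaluate Lemma 1 for this schedule. Put $F=\sum_if_i$.

*Noise.* As in (14), $J_n\preceq J^\circ(t_K,n+1)$. So (5) gives

$$\sigma^2\le pF+D_{K+1}-\bar\Gamma.\tag{15}$$

*Bias.* We have $\mu=h^{1,\theta_0}+\sum_uh^{u,w_u}$, with uncorrelated terms. By (6), the first term contributes at most $p$ to $b^2$. For $t_{i-1}<u\le t_i$, split $h^{u,w_u}$ into three vectors: $h^{u,z_u}$, the restriction of $h^{u,w_u-z_u}$ to $[u,t_i)$, and $h^{t_i,w_u-z_u}$. By (6), (14) and Lemma 4,

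$$\|h^{u,w_u}\|_*^2\le3\Big(\|z_u\|^2_{J^\circ(t_{i-1},u)}+\|w_u-z_u\|^2_{G(u,t_i)}+\|w_u-z_u\|^2_{(\bar P^-_{t_i})^{-1}}\Big).$$

The last term is absent when $i=K+1$. Using (12) and (13),

$$b^2\le p+9+27K+18\sum_{i\le K}(D_i-\delta_i).\tag{16}$$

*Total.* By Lemma 1, (7) and Lemma 4,

$$\mathcal E_n\le(1+2\eta)\sigma^2+2(1+\eta)F+b^2+K\Big(5+8\log\frac1\eta\Big)+2.$$

Insert (15) and (16). The coefficient of $F$ is $p+2+2(p+1)\eta\le\rho$, and $F\le\sum_{i\le K}\delta_i+2\eta K$. Since $\rho\ge18$, we get

$$\mathcal E_n\le\rho\sum_{i=1}^{K+1}D_i-(1+2\eta)\bar\Gamma+K\Big(2\eta\rho+32+8\log\frac1\eta\Big)+p+11.$$

By (11) and Lemma 2,

$$\mathcal E_n\le\rho\Lambda_n+(\rho-1-2\eta)\bar\Gamma-K\Big(\rho(\log2-2\eta)-32-8\log\frac1\eta\Big)+p+11.$$

The bracket multiplying $K$ is nonnegative, because $\log2-2\eta>2/3$ and $\rho\ge48+12\log(1/\eta)$. Since $\bar\Gamma\le\Gamma_n$, Theorem 1 follows. ∎

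## 5. THE PRICE OF AN UNKNOWN DRIFT

In this section $\theta_0$ and the $w_t$ are independent and Gaussian, $A_t=A$, and one of the following holds.

- **(R)** $A=I$, the $H_t$ are bounded, and $\sum_{t\in T}H_t^TH_t\succeq cI$ for some $c>0$ and all intervals $T$ of some fixed length.
- **(U)** $H_t=H$, the pair $(A,H)$ is observable, and all eigenvalues of $A$ have modulus one.

Case (U) includes the walk of [1], polynomial trends, seasonal models and their sums.

Let $\rho^*(\gamma)$ be the infimum of the numbers $\rho$ for which some filter and some constant $C$ satisfy

$$\mathcal E_n\le\rho R_n+C\quad\text{for all }n\text{ and all }(Q_t)\text{ with }\sup_t\|Q_t\|\le\gamma^2.$$

The function $\rho^*$ is nondecreasing.

**Theorem 2**

*Under (R) or (U),*

$$p+2\ \le\ \lim_{\gamma\downarrow0}\rho^*(\gamma)\ \le\ \rho_p=p+2+O(pe^{-p/12}).$$

*The upper bound is achieved by the filter (8), which does not depend on $\gamma$.*

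**Proof:**

Put $\Phi_t=H_tA^t$ and $G_T=\sum_{t\in T}\Phi_t^T\Phi_t$.

**Lemma 5** *There are $C_0\ge1$ and $L_0$ such that, for every interval $T$ with $|T|\ge L_0$, every $t$ within distance $3|T|$ of $T$, and every $x$,*

$$|A^tx|^2+|\Phi_tx|^2\le\frac{C_0}{|T|}\,\|x\|^2_{G_T}.$$

Under (R) this is immediate. Under (U), translate $T$ so that it starts at $1$, and put $m=|T|-p+1$. Each coordinate of $A^tx$ is a linear combination of the functions $(t/m)^ke^{i\alpha t}$, where $k<p$ and $e^{i\alpha}$ is an eigenvalue of $A$. Consider their Gram matrix for the average over $1\le t\le m$. As $m\to\infty$, it tends to a block diagonal matrix of Hilbert matrices, which is positive definite. So for large $m$ and $|t|\le10m$,

$$|A^tx|^2\le\frac Cm\sum_{u=1}^m|A^ux|^2.$$

Observability gives $|A^ux|^2\le C\sum_{k<p}|HA^{u+k}x|^2$, and the lemma follows. ∎

*Upper bound.* Fix $L\ge L_0$. For $t>L$, predict $\theta_t$ by least squares from the previous $L$ observations, ignoring the drift. By Lemma 5, the measurement noise contributes at most $(C_0/L)I$ to the error covariance. The drift contributes at most $C_L\gamma^2I$, where $C_L$ depends only on $L$ and the system. The Kalman filter does at least as well, so

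$$\|P_t^-\|\le C_0/L+C_L\gamma^2\qquad(t>L).$$

Since $|\det A|=1$, it follows that $\Gamma_n$ is bounded above, uniformly in $n$ and $(Q_t)$. The first $L$ terms of $\Lambda_n$ are also uniformly bounded. Theorem 1 and (9) give

$$\rho^*(\gamma)\le\rho_p\Big(1+\sup_t\|H_t\|^2\,(C_0/L+C_L\gamma^2)\Big).$$

Let $\gamma\to0$, then $L\to\infty$.

*Lower bound.* Fix $\gamma>0$ and use the coordinates $A^{-t}\theta_t$, in which the state is a random walk observed through $\Phi_t$. We draw $(Q_t)$ at random.

Take $\kappa$ large, $M=\lfloor\kappa/\log^2\kappa\rfloor$, and $L$ large in terms of $\kappa$. Divide time into segments $T$ of length $2L$, with halves $T'$ and $T''$. In a given segment put $W=G_{T''}^{-1/2}$. By Lemma 5, the weights $\operatorname{tr}(W\Phi_t^T\Phi_tW)$, $t\in T'$, are each at most $pC_0/L$ and have sum at least $p/C_0$. For large $L$ we can therefore cut $T'$ into $M$ consecutive cells, each of weight at least $p/(2C_0M)$.

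Independently in each segment, choose a cell $j$ uniformly and a direction $\omega$ uniformly on the unit sphere. The only increment in the segment occurs at the first time of cell $j$. It equals $Wv$, where

$$v=\sqrt\kappa\,\xi\,\omega,\qquad\xi\sim\mathcal N(0,1).$$

Given all the pairs $(j,\omega)$, this is a Gaussian model with covariances of rank at most one. In the original coordinates their norms are at most $\kappa C_0/L$, which is at most $\gamma^2$ for large $L$.

*Cost for the Kalman filter.* Consider any segment but the first. The state did not move during the second half $T_-''$ of the preceding segment. So the error covariance at the start of $T$ is at most $G_{T''_-}^{-1}\preceq2C_0G_T^{-1}$. The jump adds to the covariance of the segment's observations a rank-one matrix of trace at most $2C_0\kappa$. The segment therefore contributes to $\Lambda_n$ at most

$$p\log(1+2C_0)+\log(1+2C_0\kappa)\le\log\kappa+C_1,$$

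where $C_1$ depends only on the system. By (9), over $N$ segments and for every draw,

$$R_n\le N(\log\kappa+C_1)+C_2,\tag{17}$$

where $C_2$ does not depend on $N$.

*Cost for any filter.* Fix $a>0$. In a given segment, reveal to the filter the state at the end of the preceding segment, and whether $|\xi|\le a$. Subtract the known part of the signal, and condition on $|\xi|\le a$. With $\mathcal I$ denoting mutual information,

$$\mathcal I(j,v;y_T)\ge\mathcal I(v;y_{T''})+\mathcal I(j;y_T\mid v).$$

The observations $y_{T''}$ have the sufficient statistic $v+\mathcal N(0,I_p)$. The conditional law of $\xi\omega$ has finite differential entropy. So the first term is at least $\frac p2\log\kappa-O(1)$.

For the second term, let $q$ be a leading unit eigenvector of $WG_{\rm cell}W$ for a given cell. The energy of $(\Phi_tWv)$ on that cell is at least

$$\xi^2\langle\omega,q\rangle^2\log^2\kappa/(2C_0).$$

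This exceeds $16\log\kappa$ with probability tending to one as $\kappa\to\infty$, uniformly in the cell and in $L$. Given $v$, the signal with index $j$ differs from any other candidate on the whole of cell $j$ or on the whole of cell $j-1$. When those cells have energy above $16\log\kappa$, maximum likelihood misses $j$ with probability at most $M\kappa^{-2}$. By Fano's inequality, the second term is at least $(1-o(1))\log\kappa$. Hence

$$2\,\mathcal I(j,v;y_T)\ge(p+2-o(1))\log\kappa.\tag{18}$$

It remains to turn (18) into a filtering error. The chain rule and the Gaussian bound on entropy give

$$2\,\mathcal I(j,v;y_T)\le\sum_{t\in T}E\big|\mu_t-E(\mu_t\mid y_{<t})\big|^2.$$

By Lemma 5, $|\mu_t|^2\le\lambda:=a^2\kappa C_0/L$. As a function of $y_t$, the mean $E(\mu_t\mid y_{\le t})$ has Jacobian $\operatorname{Cov}(\mu_t\mid y_{\le t})$, so it is $\lambda$-Lipschitz. Its variance given $y_{<t}$ is thus at most $\lambda^2(d+\lambda)$. This variance is exactly the gain from observing $y_t$. The total gain over the segment is at most $2L\lambda^2(d+\lambda)$, which is less than $1$ for large $L$.

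Averaged over the draw, the error of any filter on each segment is consequently at least

$$P(|\xi|\le a)\big((p+2-o(1))\log\kappa-1\big).$$

Let $0\le\rho<p+2$. Choose $a$, then $\kappa$, then $L$, so that this quantity exceeds $\rho(\log\kappa+C_1)+1$. By (17), the average of $\mathcal E_n-\rho R_n$ over the draw tends to infinity with $N$. So $\mathcal E_n-\rho R_n$ is not bounded over admissible sequences, and $\rho^*(\gamma)\ge p+2$. ∎

## 6. CONCLUSION

For persistently excited regressions with bounded regressors, and for observable systems with eigenvalues on the unit circle, ignorance of a slow drift multiplies the Kalman error by $p+2$ in the worst case, up to a term exponentially small in $p$. A mixture of filters with scalar forgetting attains this factor. For large $p$, learning the directions of the drift therefore brings essentially nothing in the worst case.

Three limitations remain. For $p\le101$ we only place the price between $p+2$ and $106$. The filter mixes countably many schedules, and we do not know whether its guarantee can be obtained in polynomial time. Finally, our bounds concern the error summed over time, whereas the bound of [1] holds at each instant.

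## 7. REFERENCES

[1] J.L. Le Calvez, B. Delyon, A. Juditsky, "An Algorithm for Tracking a Random Walk with Unknown Drift".

[2] E. Adjakossa, Y. Goude, O. Wintenberger, "Kalman Recursions Aggregated Online", arXiv:2002.12173, 2020.

[3] P. Andersson, "Adaptive Forgetting in Recursive Identification through Multiple Models", Int. J. Control, vol. 42, 1985.

[4] D. Baby, Y.-X. Wang, "Online Forecasting of Total-Variation-bounded Sequences", NeurIPS, 2019.

[5] A. Benveniste, M. Métivier, P. Priouret, "Adaptive Algorithms and Stochastic Approximations", Springer-Verlag, 1990.

[6] T.E. Duncan, "On the Calculation of Mutual Information", SIAM J. Applied Mathematics, vol. 19, 1970.

[7] T.R. Fortescue, L.S. Kershenbaum, B.E. Ydstie, "Implementation of Self-tuning Regulators with Variable Forgetting Factors", Automatica, vol. 17, 1981.

[8] A. Jacobsen, A. Cutkosky, "Online Linear Regression in Dynamic Environments via Discounting", ICML, 2024.

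[9] O.V. Lepski, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory Probab. Appl., vol. 35, 1990.

[10] L. Ljung, S. Gunnarsson, "Adaptation and Tracking in System Identification: A Survey", Automatica, vol. 26, 1990.

[11] D.T. Magill, "Optimal Adaptive Estimation of Sampled Stochastic Processes", IEEE Trans. Automatic Control, vol. 10, 1965.

[12] R.K. Mehra, "Approaches to Adaptive Filtering", IEEE Trans. Automatic Control, vol. 17, 1972.

[13] N. Merhav, "On the Minimum Description Length Principle for Sources with Piecewise Constant Parameters", IEEE Trans. Information Theory, vol. 39, 1993.

[14] A. No, T. Weissman, "Minimax Filtering Regret via Relations Between Information and Estimation", arXiv:1301.5096, 2013.

[15] A. Tsiamis, G. Pappas, "Online Learning of the Kalman Filter with Logarithmic Regret", arXiv:2002.05141, 2020.

[16] S. Verdú, "Mismatched Estimation and Relative Entropy", IEEE Trans. Information Theory, vol. 56, 2010.

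[17] J. de Vilmarest, O. Wintenberger, "Viking: Variational Bayesian Variance Tracking", arXiv:2104.10777, 2021.

[18] T. Weissman, "The Relationship Between Causal and Noncausal Mismatched Estimation in Continuous-Time AWGN Channels", IEEE Trans. Information Theory, vol. 56, 2010.

[19] F.M.J. Willems, "Coding for a Binary Independent Piecewise-Identically-Distributed Source", IEEE Trans. Information Theory, vol. 42, 1996.

[20] L. Ye, A. Zhang, M. Chi, B. Du, J. Hu, "Online Learning of Kalman Filtering: From Output to State Estimation", arXiv:2603.27159, 2026.
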